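# Multi-distribution Learning: The Oracle Complexity of Lexicographic Min-Max Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many calls to a weighted risk minimization oracle are needed to find an approximately lexicographic min-max (lex-min-max) policy for $k$ distributions. Min-max optimality takes $O(\varepsilon^{-2}\log k)$ calls, whereas the known dynamics for the lexicographic objective runs for $k^{O(1/\varepsilon)}$ rounds. We show that the answer depends on how near-ties between groups are treated. If each group's risk may be shifted by $O(\varepsilon)$ before the groups are ranked, a simple dynamics succeeds in $O(\varepsilon^{-4}\log^3k)$ rounds, and the exponent 4 is optimal for deterministic algorithms. The same policy satisfies the classical bottleneck form of lexicographic fairness to accuracy $\varepsilon$, with no shifts. If the ranking must be exact, the deterministic complexity is $k/\varepsilon$ up to logarithmic factors for $\varepsilon\ge 1/k$. Even randomized algorithms then need $\Omega(k)$ calls at constant accuracy.

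**Keywords:** Multi-distribution Learning, Lexicographic Min-Max Optimization, Oracle Complexity

## 1. Introduction

In multi-distribution learning (MDL), one model has to serve $k$ groups, each with its own data distribution (Haghtalab et al., 2022). The usual objective is the largest group risk, and much of its appeal is algorithmic. One player reweights the groups, the other retrains on the weighted data, and $O(\varepsilon^{-2}\log k)$ rounds produce an $\varepsilon$-optimal mixture (Freund and Schapire, 1999). This count is optimal for such methods when $k$ is large (Klein and Young, 2015).

The largest risk says nothing about the other groups. The lex-min-max objective addresses this by next minimizing the second largest risk, then the third, and so on. Wang et al. (2026) proposed that this refinement can be as easy as min-max. They reduced it to a regularized game and obtained error $O(1/\log T)$ after $T$ rounds, leaving open whether this rate can be improved. Their reduction, like that of Abernethy et al. (2024), requires minimizing a sum of exponentials to exponentially small relative error. The round bound therefore remains exponential in $1/\varepsilon$ even when all risks are known exactly.

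Other general methods solve one problem per level, at a cost polynomial in $k$ (Ogryczak and Śliwiński, 2006; Diana et al., 2021; Henzinger et al., 2022). The closest to our model is that of Hartman et al. (2025), who reduce leximin to weighted optimization through the ellipsoid method. Namyar et al. (2024) merge the levels into one optimization problem, which must then be solved accurately. Polylogarithmic round bounds are known for $\alpha$-fair packing (Diakonikolas et al., 2018), but they concern the relative error of the aggregate objective. To our knowledge, no previous method controls every level for general classes with fewer than $k$ calls. This leaves a basic question: *how many rounds does lexicographic optimality require?*

In this paper, we answer the question for deterministic algorithms, up to logarithmic factors. Our starting point is that the regularized game need not be solved. It is enough to find group weights to which the policy is an almost exact best response, and whose logarithms are roughly proportional to the policy's risks. Only the first condition needs high precision, and that precision costs a polylogarithmic factor. Our contributions are as follows.

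- We give a dynamics that takes $O(\varepsilon^{-4}\log^3k)$ rounds. Its output is $\varepsilon$-lex-min-max optimal after shifting each group's risk by at most $\varepsilon/4$, and $\varepsilon$-bottleneck optimal for the true risks. For an explicit risk table and fixed $\varepsilon$, it takes nearly linear work and polylogarithmic parallel time.
- We prove that deterministic algorithms need $\widetilde\Omega(\varepsilon^{-4})$ calls for either guarantee. Up to logarithms, the lexicographic objective costs the square of min-max.
- For the unshifted definition of Wang et al. (2026), a variant of the dynamics converges at a polynomial rate. We show that the optimal deterministic number of calls is $\widetilde\Theta(k/\varepsilon)$, and that randomization cannot remove the factor $k$.

These results count oracle calls. They apply to sampled data as well (Appendix B.1), but the sample size we use is still exponential in $1/\varepsilon$.

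## 2. Preliminaries

**Notation** For $\mathbf r\in\mathbb R^k$, let $\sigma_j(\mathbf r)$ be its $j$-th largest entry and $\sigma(\mathbf r)=(\sigma_1(\mathbf r),\dots,\sigma_k(\mathbf r))$. Inequalities between vectors are entrywise, and $\mathbf r_+$ is the positive part. We assume $k\ge3$ and $\varepsilon\in(0,1)$.

**Basic setting** We have distributions $\mathcal D^{(1)},\dots,\mathcal D^{(k)}$, a finite class $\mathcal H$, and a loss in $[0,1]$. A policy $\mathbf q\in\Delta(\mathcal H)$ has risk vector $\mathbf r_{\mathbf q}\in[0,1]^k$, whose entry $r_{\mathbf q,i}$ is its expected loss on $\mathcal D^{(i)}$. Every finite subset of $[0,1]^k$ is the set of risk vectors of some class: take the distributions to be point masses.

Given $\mathbf w\in\mathbb R_+^k$, the *oracle* returns some $h\in\arg\min_{h\in\mathcal H}\langle\mathbf w,\mathbf r_h\rangle$ together with $\mathbf r_h$. An algorithm accesses $\mathcal H$ only through the oracle and outputs a mixture of the returned hypotheses. It must succeed however the oracle breaks ties.

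### 2.1. Performance Measures for MDL

**Definition 1 ($(\varepsilon,\eta)$-lex-min-max optimality)** *A policy $\mathbf q$ is $(\varepsilon,\eta)$-lex-min-max optimal if there is $\mathbf b\in[-\eta,\eta]^k$ such that, for all $j\in[k]$ and all policies $\mathbf q'$,*

$$\sigma_m(\mathbf r_{\mathbf q'}+\mathbf b)\le\sigma_m(\mathbf r_{\mathbf q}+\mathbf b)\ \ \forall m<j\quad\Longrightarrow\quad\sigma_j(\mathbf r_{\mathbf q}+\mathbf b)\le\sigma_j(\mathbf r_{\mathbf q'}+\mathbf b)+\varepsilon.$$

The case $\eta=0$ is exactly the $\varepsilon$-lex-min-max optimality of Wang et al. (2026), also called tradeoff leximax by Henzinger et al. (2022). One vector $\mathbf b$ serves for all levels and all competitors. It leaves each group's preferences over policies unchanged, and it can reorder two groups only if their risks are within $2\eta$.

Our second measure uses no shifts and follows individual groups.

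**Definition 2 ($\varepsilon$-bottleneck optimality)** *A policy $\mathbf q$ is $\varepsilon$-bottleneck optimal if there are no policy $\mathbf q'$, group $i$ and threshold $\theta$ with*

$$r_{\mathbf q',i}\le\theta<r_{\mathbf q,i}-\varepsilon\qquad\text{and}\qquad r_{\mathbf q',l}\le\max\{r_{\mathbf q,l},\theta\}\quad\forall l\in[k].$$

In words, a group can gain more than $\varepsilon$ only by harming another group that then ends up worse off than it. At $\varepsilon=0$ this is classical max-min fairness (Bertsekas and Gallager, 1992), and the relaxation is in the spirit of Kleinberg et al. (2001). Taking $\theta$ to be the min-max value shows that it implies $\varepsilon$-min-max optimality.

## 3. Lexicographic Min-Max MDL via Approximate Stationarity

Let $c=\frac2\varepsilon\log(2k)$ and $\Phi(\mathbf u)=\sum_ie^{cu_i}$. For $\tau\in[0,1/k]$, let $\mathcal Z_\tau$ be the convex hull of the permutations of $\tau\cdot(0,1,\dots,k-1)$. Let

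$$\mathcal V=\{\mathbf v\in[0,1]^k:\mathbf v\ge\mathbf r_{\mathbf q}\text{ for some policy }\mathbf q\},\qquad X=\mathcal V\times[-1,2]^k\times\mathcal Z_\tau.$$

For $\mathbf x=(\mathbf v,\mathbf u,\mathbf z)\in X$ and $\mathbf p\in\mathbb R^k$, define

$$\mathbf g(\mathbf x)=\mathbf v-\mathbf u-\mathbf z,\qquad\mathcal L(\mathbf x,\mathbf p)=\Phi(\mathbf u)+\langle\mathbf p,\mathbf g(\mathbf x)\rangle,\qquad\operatorname{gap}(\mathbf x,\mathbf p)=\mathcal L(\mathbf x,\mathbf p)-\min_X\mathcal L(\cdot,\mathbf p).$$

When $\tau=0$, eliminating $\mathbf u$ gives the KL-regularized game of Wang et al. (2026) on their box of weights, up to rescaling. The residual $\mathbf g$ acts as the gradient of the $\mathbf p$-player. The variable $\mathbf z$ is used only for exact rankings, where it spaces the groups $\tau$ apart. The next theorem shows that the residual need only be moderately small.

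**Theorem 1** *Suppose that $\mathbf r_{\mathbf q}\le\mathbf v$, $\operatorname{gap}(\mathbf x,\mathbf p)\le e^{-c}$ and $\|\mathbf g(\mathbf x)\|_\infty\le\eta$.*

*(a) If $\tau=0$ and $\eta\le\varepsilon/4$, then $\mathbf q$ is $(\varepsilon,\eta)$-lex-min-max optimal and $\varepsilon$-bottleneck optimal.*

*(b) If $\tau=\varepsilon/(4k)$ and $\eta=\tau/2$, then $\mathbf q$ is $(\varepsilon,0)$-lex-min-max optimal.*

### 3.1. Proposed Algorithm for Lexicographic Min-Max MDL

One oracle call minimizes $\mathcal L(\cdot,\mathbf p)$ over $X$, as follows.

- Query $\mathbf p_+$ to get $h$. Set $v_i=r_{h,i}$ if $p_i\ge0$, and $v_i=1$ otherwise.
- Set $u_i$ to $\frac1c\log(p_i/c)$ clipped to $[-1,2]$, or to $-1$ if $p_i\le0$.
- Let $\mathbf z$ be a vertex of $\mathcal Z_\tau$ ordered like $\mathbf p$.

We penalize the residual by $\Psi(\mathbf g)=\frac1\beta\log\big(\frac1k\sum_i\cosh(\beta g_i)\big)$ and set

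$$L=\lceil\log_2(ke^{3c})\rceil,\qquad\beta=\frac{2\log(2k)}\eta,\qquad\xi=\frac\eta{4L},\qquad\gamma=\frac\xi{25\beta}.$$

**Algorithm 1**

1. **Input:** $\varepsilon,\eta\in(0,1)$ and $\tau\in[0,1/k]$
2. **Initialization:** obtain any $h$ from the oracle, and pick $\mathbf z\in\mathcal Z_\tau$. Set $\mathbf q=h$, $\mathbf x=(\mathbf r_h,\mathbf r_h-\mathbf z,\mathbf z)$, $\mathbf w=\mathbf 0$, $\lambda=ke^{2c}/(2\xi)$
3. **for** phase $1,\dots,L$ **do**
4. &emsp; Set $\mathbf p=\mathbf w+\lambda\nabla\Psi(\mathbf g(\mathbf x))$
5. &emsp; Compute a minimizer $\mathbf x^+$ of $\mathcal L(\cdot,\mathbf p)$ and its hypothesis $h$
6. &emsp; **if** $\mathcal L(\mathbf x,\mathbf p)-\mathcal L(\mathbf x^+,\mathbf p)>\lambda\xi$, set $\mathbf x\leftarrow(1-\gamma)\mathbf x+\gamma\mathbf x^+$ and $\mathbf q\leftarrow(1-\gamma)\mathbf q+\gamma h$, and return to Step 4
7. &emsp; Set $\mathbf w\leftarrow\mathbf p$ and $\lambda\leftarrow\lambda/2$
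8. **end for**
9. **Output:** $\mathbf q$

The algorithm combines an exponential method of multipliers (Tseng and Bertsekas, 1993) with the steps of Frank and Wolfe (1956). Its penalty *decreases*, so that it trades a little feasibility for geometric progress in the gap. In dual terms it seeks a small supergradient, a task studied by Kornowski and Shamir (2022). The halving schedule is related to the recursive regularization of Allen-Zhu (2018).

**Lemma 1** *Algorithm 1 makes at most $800L^2\log(2k)/\eta^2+L+1$ calls. At termination, $\mathbf r_{\mathbf q}\le\mathbf v$, $\operatorname{gap}(\mathbf x,\mathbf p)\le e^{-c}$ and $\|\mathbf g(\mathbf x)\|_\infty\le\eta$.*

Since $L=O(\varepsilon^{-1}\log k)$, Theorem 1 gives our main upper bound.

**Theorem 2** *With $\tau=0$ and $0<\eta\le\varepsilon/4$, Algorithm 1 returns a policy that is $(\varepsilon,\eta)$-lex-min-max optimal and $\varepsilon$-bottleneck optimal after*

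$$O\Big(\frac{\log^3k}{\varepsilon^2\eta^2}\Big)$$

*calls. With $\tau=2\eta=\varepsilon/(4k)$, it returns an $(\varepsilon,0)$-lex-min-max optimal policy after $O(k^2\varepsilon^{-4}\log^3k)$ calls.*

For $\eta=\varepsilon/4$, a budget of $T$ rounds thus gives error $O((\log^3k/T)^{1/4})$. On an explicit risk table, a round with $\tau=0$ takes $O(k|\mathcal H|)$ operations and depth $O(\log(k|\mathcal H|))$, counting $\exp$ and $\log$ as single operations.

### 3.2. Lower Bounds

The dependence on $\varepsilon$ above is optimal up to logarithms.

**Theorem 3** *Let $\varepsilon$ be sufficiently small and $k\ge\varepsilon^{-4}$. A deterministic algorithm whose output is always $(\varepsilon,\varepsilon)$-lex-min-max optimal or $\varepsilon$-bottleneck optimal needs $\Omega\big(\varepsilon^{-4}/\log^2(1/\varepsilon)\big)$ calls.*

Moreover, polylogarithmic dependence on $k$ is impossible for Definition 1 without shifts.

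**Theorem 4** *Let $k$ be sufficiently large and $0\le\eta\le\varepsilon\le1/200$.*

*(a) A randomized algorithm that finds an $(\varepsilon,\eta)$-lex-min-max optimal policy with probability at least $1/2$ needs $\Omega(\min\{k,1/\eta\})$ calls.*

*(b) If $\varepsilon\ge1/k$, a deterministic algorithm that finds an $(\varepsilon,0)$-lex-min-max optimal policy needs $\Omega\big(k/(\varepsilon\log k)\big)$ calls.*

*(c) A deterministic algorithm can find such a policy with $O(k\log k/\varepsilon)$ calls.*

Part (c) is a standard cutting-plane argument, given in Appendix A.3 to show that (b) is nearly tight.

## 4. Theoretical Analysis

### 4.1. Proof of Theorem 1

We use a shifted form of the exponential loss argument of Abernethy et al. (2024) and Wang et al. (2026).

**Lemma 2** *Let $\mathbf r,\mathbf r'\in[-1,\infty)^k$ and $\|\mathbf a\|_\infty\le\kappa$, and suppose that $\Phi(\sigma(\mathbf r)+\mathbf a)\le\Phi(\sigma(\mathbf r')+\mathbf a)+ke^{-c}$. If $\sigma_m(\mathbf r')\le\sigma_m(\mathbf r)$ for all $m<j$, then $\sigma_j(\mathbf r)\le\sigma_j(\mathbf r')+2\kappa+\varepsilon/2$.*

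**Proof** We may drop the first $j-1$ terms from both sums. This gives

$$e^{c(\sigma_j(\mathbf r)-\kappa)}\le ke^{c(\sigma_j(\mathbf r')+\kappa)}+ke^{-c}\le2ke^{c(\sigma_j(\mathbf r')+\kappa)}.$$

Take logarithms and use $\log(2k)/c=\varepsilon/2$. ∎

**Part (a).** Let $\mathbf b=\mathbf u-\mathbf v$, so $\|\mathbf b\|_\infty\le\eta$. For any $\mathbf q'$, the point $(\mathbf r_{\mathbf q'},\mathbf r_{\mathbf q'}+\mathbf b,\mathbf 0)$ lies in $X$ and has the same residual as $\mathbf x$. The terms involving $\mathbf p$ therefore cancel in the gap bound, leaving

$$\Phi(\mathbf r_{\mathbf q}+\mathbf b)\le\Phi(\mathbf u)\le\Phi(\mathbf r_{\mathbf q'}+\mathbf b)+e^{-c}.\tag1$$

Lemma 2 with $\mathbf a=\mathbf 0$ gives Definition 1.

Now suppose that $\mathbf q',i,\theta$ violate Definition 2. From the two ends of (1), drop all $l\ne i$ with $r_{\mathbf q',l}\le r_{\mathbf q,l}$. Every remaining $l$ has $r_{\mathbf q',l}\le\theta$, so $e^{c(r_{\mathbf q,i}-\eta)}\le2ke^{c(\theta+\eta)}$. Hence $r_{\mathbf q,i}\le\theta+\varepsilon$, a contradiction.

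**Part (b).** Since $\mathcal L$ separates over $\mathbf v,\mathbf u,\mathbf z$, the gap is a sum $\delta_v+\delta_u+\delta_z$ of three nonnegative suboptimalities. Define

$$M(\mathbf y)=\langle\sigma(\mathbf p),\sigma(\mathbf y)\rangle-\langle\mathbf p,\mathbf y\rangle.$$

By the rearrangement inequality, $M$ is a nonnegative maximum of linear functions, so it is convex and subadditive. It is linear on each cone of vectors sharing an order.

Write $\mathbf g=\mathbf g(\mathbf x)$. For a vertex $\boldsymbol\pi$ of $\mathcal Z_\tau$, both $\boldsymbol\pi\pm\mathbf g$ share the order of $\boldsymbol\pi$, because $\|\mathbf g\|_\infty\le\tau/2$. Thus

$$M(\boldsymbol\pi+\mathbf g)\le M(\boldsymbol\pi+\mathbf g)+M(\boldsymbol\pi-\mathbf g)=2M(\boldsymbol\pi).$$

Express $\mathbf z$ as a mixture of vertices. The average of $M(\boldsymbol\pi)$ is $\delta_z$, so $M(\mathbf z+\mathbf g)\le2\delta_z$, and hence $M(\mathbf v)\le M(\mathbf u)+2\delta_z$. For every $\mathbf q'$ it follows that

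$$\langle\sigma(\mathbf p),\sigma(\mathbf v)\rangle=\langle\mathbf p,\mathbf v\rangle+M(\mathbf v)\le\langle\sigma(\mathbf p),\sigma(\mathbf r_{\mathbf q'})\rangle+\delta_v+M(\mathbf u)+2\delta_z.\tag2$$

Let $\mathbf a=\sigma(\mathbf u)-\sigma(\mathbf v)$ and $\mathbf u'=\sigma(\mathbf r_{\mathbf q'})+\mathbf a$. Then $\|\mathbf a\|_\infty\le\|\mathbf u-\mathbf v\|_\infty\le k\tau=\varepsilon/4$, so $\mathbf u'\in[-1,2]^k$. By the symmetry of $\Phi$ and of this box,

$$\Phi(\mathbf u)-\langle\sigma(\mathbf p),\sigma(\mathbf u)\rangle+M(\mathbf u)=\Phi(\mathbf u)-\langle\mathbf p,\mathbf u\rangle\le\Phi(\mathbf u')-\langle\sigma(\mathbf p),\mathbf u'\rangle+\delta_u.$$

Adding (2) cancels the inner products and $M(\mathbf u)$. We obtain

$$\Phi(\sigma(\mathbf r_{\mathbf q})+\mathbf a)\le\Phi(\mathbf u)\le\Phi(\sigma(\mathbf r_{\mathbf q'})+\mathbf a)+2e^{-c}.\tag3$$

Lemma 2 with $\kappa=\varepsilon/4$ completes the proof. ∎

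### 4.2. Proof of Lemma 1

Mixing preserves $\mathbf r_{\mathbf q}\le\mathbf v$. The function $\Psi$ is nonnegative, vanishes at $\mathbf 0$, and satisfies $\|\mathbf g\|_\infty\le\Psi(\mathbf g)+\eta/2$. As a scaled log-sum-exp, it is $\beta$-smooth with respect to $\|\cdot\|_\infty$. The set $\mathbf g(X)$ has diameter at most 5 in that norm. Consider the potential

$$U=\Psi(\mathbf g(\mathbf x))+\operatorname{gap}(\mathbf x,\mathbf w)/\lambda\ge0.$$

Initially $U\le ke^{2c}/\lambda=2\xi$. By the smoothness of $\Psi$ and the convexity of $\mathcal L(\cdot,\mathbf p)$, a mixing step changes $U$ by at most

$$-\gamma\operatorname{gap}(\mathbf x,\mathbf p)/\lambda+\tfrac{25}2\beta\gamma^2\le-\xi^2/(50\beta).$$

After Step 7, the second term of $U$ is at most $2\xi$, so $U$ has risen by at most $2\xi$.

The initial value and the $L-1$ rises between phases total at most $2L\xi=\eta/2$. Hence $\|\mathbf g(\mathbf x)\|_\infty\le\eta$ throughout, and there are at most $100L\beta/\xi=800L^2\log(2k)/\eta^2$ mixing steps. The last phase ends with $\operatorname{gap}(\mathbf x,\mathbf p)\le ke^{2c}2^{-L}\le e^{-c}$. ∎

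### 4.3. Proof of Theorem 3

We first show that lexicographic optimality forces exponential precision in one direction. Let $P\subset[-1,1]^N\times[-1,1]$ be a finite set of points $(\mathbf d,a)$ whose convex hull contains a point with $\mathbf d=\mathbf 0$. Let $m=\lfloor1/(40\varepsilon)\rfloor-1\ge1$ and $k\ge2N+m+1$.

The instance $I(P)$ has hypotheses $(\mathbf d,a,\mathbf s)\in P\times\{0,1\}^m$ and the following groups:

- $2N$ upper groups, with risks $\frac34\pm\frac14d_i$;
- chain groups $j=0,\dots,m$, with risks $\frac12-20\varepsilon(j+\frac12)+4\varepsilon\chi_j$, where $\chi_0=a+s_1$, $\chi_j=s_{j+1}-2s_j$ for $j\ge1$, and $s_{m+1}=0$;
- any remaining groups, with risk 0.

A policy's risks depend only on its mean parameters, which range over $\operatorname{conv}P\times[0,1]^m$.

**Lemma 3** *Suppose that a policy with means $(\mathbf d,a,\mathbf s)$ is $(\varepsilon,\varepsilon)$-lex-min-max optimal or $\varepsilon$-bottleneck optimal for $I(P)$. Then $\|\mathbf d\|_\infty\le12\varepsilon$, and $\operatorname{conv}P$ contains no $(\mathbf d,a')$ with $a'\le a-2^{-m}$. If the policy is $(\varepsilon,0)$-lex-min-max optimal, it contains no such $(\sigma(\mathbf d),a')$ either.*

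**Proof** A policy with $\mathbf d=\mathbf 0$ has largest risk $3/4$. Comparing with it gives $\|\mathbf d\|_\infty/4\le3\varepsilon$ under either definition.

Since $|\chi_j|\le2$, the risk ranges of the upper groups, the successive chain groups and the remaining groups are separated by at least $2\varepsilon$. Chain group $j$ therefore has rank $2N+1+j$ under every policy and every allowed shift. Consequently, no competitor can keep $\mathbf d$, avoid raising $\chi_0,\dots,\chi_{j-1}$, and lower $\chi_j$ by more than $1/4$. It would violate Definition 1 at that rank, and Definition 2 with $\theta$ equal to the new risk of chain group $j$. For Definition 1 with $\eta=0$, the same holds if $\mathbf d$ is permuted.

Resetting $s_j$ to zero lowers $\chi_{j-1}$ by $s_j$, so $s_j\le1/4$ for all $j$. Suppose that a forbidden point exists, and combine it with $s_j'=s_j+2^{j-1-m}\le1$. Then $\chi_0$ does not rise, $\chi_1,\dots,\chi_{m-1}$ are unchanged, and $\chi_m$ falls by 1. This is a contradiction. ∎

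An oracle call for $I(P)$ separates into a known problem in $\mathbf s$ and a *linear query*: minimize $\langle\mathbf y,\mathbf d\rangle+\mu a$ over $P$, where $\mu\ge0$. So it suffices to consider algorithms that make linear queries and output a mixture of the answers. Write $|\mathbf d|^2=\frac1N\sum_id_i^2$. The next lemma is proved in Appendix A.1.

**Lemma 4** *Let $J\ge1$ be an integer, $0<\xi\le1/(16J)$, $T\le J/(48\xi)$ and $N\ge8T$. For every deterministic algorithm making $T$ linear queries, there are a finite set $P\subset[-1,1]^{N+1}$ containing the origin, and valid answers, such that the output $(\mathbf d,a)$ satisfies*

$$|\mathbf d|^2>J\xi/4\qquad\text{or}\qquad(\mathbf d,\,a-\xi^{2J+1}/4)\in P.$$

To prove Theorem 3, take

$$J=\Big\lfloor\frac m{10\log_2(1/\varepsilon)}\Big\rfloor,\qquad\xi=\frac{576\varepsilon^2}J,\qquad T=\Big\lfloor\frac J{48\xi}\Big\rfloor,\qquad N=8T.$$

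For small $\varepsilon$, Lemma 4 applies, $2N+m+1\le\varepsilon^{-4}$, and $T=\Omega(\varepsilon^{-4}/\log^2(1/\varepsilon))$. The first alternative gives $\|\mathbf d\|_\infty>12\varepsilon$. In the second, $\xi\ge\varepsilon^3$ gives $\xi^{2J+1}/4\ge\varepsilon^{10J}\ge2^{-m}$. In both cases the output fails on $I(P)$, by Lemma 3. ∎

### 4.4. Proof of Theorem 4(a) and (b)

When rankings are exact, a competitor can profit from permuting the risks of nearly tied groups. The following lemma measures this profit.

Let $N$ be even, and let $\mathcal M$ be the polytope of nonincreasing vectors in $[-1,1]^N$. For $\mathbf g\in[-1,1]^{N/2}$ and $\mathbf z\in\mathcal M$, define

$$\mathbf d(\mathbf g,\mathbf z)=\tfrac12\big((g_1,-g_1,g_2,-g_2,\dots)+\mathbf z\big),\qquad A(\mathbf d)=\frac1{N^2}\sum_ii\,d_i.$$

Note that $|A(\mathbf d)|\le\frac34\|\mathbf d\|_\infty$. If $\|\mathbf d\|_\infty\le1/2$, then $\sigma(\mathbf d)=\mathbf d(\mathbf 0,2\sigma(\mathbf d))$ is also of this form.

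**Lemma 5** *If $G=\|\mathbf g\|_1\ge8$, then $\mathbf d=\mathbf d(\mathbf g,\mathbf z)$ satisfies $A(\mathbf d)-A(\sigma(\mathbf d))\ge G^2/(64N^2)$.*

**Proof** We have $\sum_{i<j}(d_j-d_i)=\sum_j(2j-N-1)d_j$ and $\sum_{i<j}|d_j-d_i|=-\sum_j(2j-N-1)\sigma_j(\mathbf d)$. Averaging these identities gives

$$N^2\big(A(\mathbf d)-A(\sigma(\mathbf d))\big)=\sum_{i<j}(d_j-d_i)_+.$$

Fix an integer $1\le s\le G/8$. For each $l\le N/2-s$, choose $i$ to be the position of $-|g_l|$ in the $l$-th pair, and $j$ the position of $|g_{l+s}|$ in the $(l+s)$-th pair. Then

$$2(d_j-d_i)\ge|g_l|+|g_{l+s}|-(z_{2l-1}-z_{2l+2s}).$$

Sum over $l$. Since $s\le N/4$, every entry of $\mathbf g$ appears. Each decrement of $\mathbf z$ is counted at most $s+1$ times, and the decrements total at most 2. These pairs therefore contribute at least $(G-2(s+1))/2\ge G/4$. There are at least $G/16$ values of $s$, and they use distinct pairs. ∎

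**Part (a).** The idea is to hide one group whose risk can be reduced to zero, at a cost that the profit in Lemma 5 covers.

*The instance.* Let $n=\lfloor k/800\rfloor$ and $N=200n$. Let $K$ be the largest multiple of 4 that is at most $k-2N$. Fix $B\in\{\pm1\}^{100n\times n}$ with

$$\|B\mathbf x\|_1\ge50n\|\mathbf x\|_2\quad\text{for all }\mathbf x.\tag4$$

Such embeddings go back to Kashin (1977). To see that $B$ exists, draw its entries independently. For unit $\mathbf x$, Khintchine's inequality gives $\mathbb E\|B\mathbf x\|_1/(100n)\ge1/\sqrt2$. By symmetrization and contraction, the expected largest downward deviation over unit vectors is at most $2\sqrt{n/(100n)}=1/5$.

Let $\mathcal S=\{\mathbf s\in[0,1]^K:\sum_ls_l\le K/4\}$. The *visible* hypotheses are the vertices $(\mathbf x,\mathbf z,\mathbf s)$ of $\Delta_n\times\mathcal M\times\mathcal S$. With $\mathbf g=\frac12B(\mathbf x-\mathbf 1/n)$ and $\mathbf d=\mathbf d(\mathbf g,\mathbf z)$, their risks are

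$$\tfrac34+\tfrac18(A(\mathbf d)\pm d_i)\ \text{ on }2N\text{ upper groups},\qquad\tfrac38+\tfrac18(A(\mathbf d)-s_l)\ \text{ on }K\text{ lower groups}.$$

The at most three leftover groups have risk $\frac34+\frac18A(\mathbf d)$. The lower risks lie in $[\frac5{32},\frac{15}{32}]$.

Independently and uniformly, draw an index $l^*\in[K]$ and a set $Z\subset[K]$ of size $K/2$. Let $\mathcal S_Z=\{\mathbf s\in\mathcal S:s_l\le1/2\ \forall l\in Z\}$. The *hidden* hypotheses are the vertices of $\Delta_n\times\mathcal M\times\mathcal S_Z$. Their risks follow the same formulas, except that we add $2/K$ on every lower group and then set the risk of group $l^*$ to zero. The oracle returns a fixed best visible hypothesis unless a hidden one is strictly better.

*Hidden hypotheses are rarely returned.* Fix a query, and let $\mathbf w$ be its restriction to the lower groups. Let $\mathbf s^*$ indicate its $K/4$ largest entries. Put $t=\sigma_{K/4}(\mathbf w)\le4\|\mathbf w\|_1/K$ and $v_l=(w_l-t)_+$. For $\mathbf s\in\mathcal S_Z$,

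$$\langle\mathbf w,\mathbf s^*-\mathbf s\rangle\ge\sum_lv_l(1-s_l)\ge\tfrac12\sum_{l\in Z}v_l.$$

For $K\ge64$, the weighted risk of the hidden $(\mathbf x,\mathbf z,\mathbf s)$ minus that of the visible $(\mathbf x,\mathbf z,\mathbf s^*)$ is therefore at least

$$\frac1{16}\sum_{l\in Z}v_l+\frac{2\|\mathbf w\|_1}K-\frac{w_{l^*}}2\ \ge\ \frac1{16}\Big(\sum_{l\in Z}v_l-8v_{l^*}\Big).$$

List $[K]$ in nonincreasing order of $v_l$. The last quantity is negative only if $l^*$ precedes the eighth member of $Z$. That member has expected position $8(K+1)/(K/2+1)\le16$, so this event has probability at most $16/K$.

Now run the algorithm with only the visible hypotheses. Its $T$ queries are independent of $(l^*,Z)$. With probability at least $1-16T/K$, the run on the full instance is identical.

*A short visible mixture fails.* Suppose that $\mathbf q$ mixes $T\le n/2$ visible hypotheses, has means $(\mathbf x,\mathbf z,\mathbf s)$, and is $(\varepsilon,\eta)$-lex-min-max optimal. Its largest risk is at least $\frac34+\|\mathbf d\|_\infty/32$, and $\frac34$ is attainable. So $\|\mathbf d\|_\infty\le96\varepsilon\le1/2$.

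Since $\mathbf x$ has at most $T$ nonzero entries, $\|\mathbf x-\mathbf 1/n\|_2^2\ge1/T-1/n\ge1/(2T)$. By (4), $\|\mathbf g\|_1\ge N/\sqrt{128T}\ge8$. Lemma 5 then gives $A(\mathbf d)-A(\sigma(\mathbf d))\ge2^{-13}/T$.

At most $K/2$ entries of $\mathbf s$ exceed $1/2$, so some permutation $\mathbf s'$ of it lies in $\mathcal S_Z$. Let $\mathbf q'$ be a mixture of hidden hypotheses with means $(\mathbf 1/n,2\sigma(\mathbf d),\mathbf s')$. For every $j$,

$$\sigma_j(\mathbf r_{\mathbf q'})\le\sigma_j(\mathbf r_{\mathbf q})-2^{-16}/T+2/K.$$

If $2^{-16}/T\ge2/K+2\eta$, then $\mathbf q'$ is at least as good as $\mathbf q$ at every rank, under every allowed shift. Yet $\sigma_k(\mathbf r_{\mathbf q'})=0$ and $\sigma_k(\mathbf r_{\mathbf q})\ge5/32>\varepsilon+2\eta$. This contradicts optimality at level $k$.

For $T$ below a small constant times $\min\{k,1/\eta\}$, these conditions on $T$ hold and $16T/K<1/2$. The algorithm therefore succeeds with probability less than $1/2$ on some instance. ∎

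**Part (b).** We use the following version of the resisting oracle of Nemirovski and Yudin (1983), proved in Appendix A.2.

**Lemma 6** *Let $n,J\ge1$ and $\delta>0$. For every deterministic algorithm making at most $nJ$ linear queries, there are a finite set $P_0\subset\{\mathbf x\in\mathbb R^n:\|\mathbf x\|_1\le1\}\times[-6\delta,6\delta]$ with the origin in its convex hull, and valid answers, such that the output $(\mathbf x,a_0)$ satisfies*

$$\|\mathbf x\|_1>1/4\qquad\text{or}\qquad(\mathbf x,\,a_0-\delta(6J)^{-J})\in P_0.$$

By part (a), we may assume that $\varepsilon\log k$ is below a small constant. Take $n=\lfloor k/256\rfloor$, $N=64n$, $\delta=1/(12N^2)$, and $m$ as in Section 4.3. Then $2N+m+1\le k$ and $\delta\ge2^{-m/2}$. Choose $J=\Theta(m/\log m)$ with $(6J)^J\le2^{m/2}$.

Let $P$ consist of the points $(\mathbf d,A(\mathbf d)+a_0)$ with $\mathbf d=\mathbf d(\mathbf g,\mathbf z)$, where $(\mathbf x,a_0)\in P_0$, the vector $\mathbf g$ consists of 32 copies of $\mathbf x$, and $\mathbf z$ is a vertex of $\mathcal M$. A linear query to $P$ separates into one to $P_0$ and a known problem in $\mathbf z$.

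Suppose that the output on $I(P)$ after $nJ$ calls is $(\varepsilon,0)$-lex-min-max optimal. Lemma 3 gives $\|\mathbf d\|_\infty\le1/2$ and excludes the second alternative of Lemma 6. Hence $\|\mathbf g\|_1>8$. The point $(\sigma(\mathbf d),A(\sigma(\mathbf d)))$ lies in $\operatorname{conv}P$. By Lemma 5, its last coordinate is below the output's by at least $N^{-2}-6\delta\ge2^{-m}$, which contradicts Lemma 3. So more than $nJ=\Omega(k/(\varepsilon\log k))$ calls are needed. ∎

## 5. Conclusion and Future Work

Lexicographic guarantees for all groups can be obtained with polylogarithmically many retraining steps. Up to logarithmic factors, the deterministic cost is $\varepsilon^{-4}$, compared with $\varepsilon^{-2}$ for min-max. Insisting on the exact ranking of nearly tied groups raises it to $k/\varepsilon$.

Theorems 3 and 4(b) concern deterministic algorithms, and we have not determined whether randomization improves the dependence on $\varepsilon$. At constant $\varepsilon$ and large $k$, our bounds place the dependence on the shift between $1/\eta$ and $1/\eta^2$. Closing this gap is a second question.

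## Appendix A. Remaining Proofs

Call a linear query *live* if $\mu>0$, and rescale it so that $\mu=1$.

### A.1. Proof of Lemma 4

We build $P$ while answering the queries, starting from the origin. Let $C$ be its current convex hull. For a live query $\mathbf y$ and a point $\mathbf x=(\mathbf d,a)$, let the *slack* $S_{\mathbf y}(\mathbf x)$ be $\langle\mathbf y,\mathbf d\rangle+a$ minus the value of the answer given to $\mathbf y$.

Set $\kappa=8\xi^2$ and $\lambda_j=\xi^{2j}$. After $t$ queries, set $\rho_j=j\xi-3\kappa t$. We maintain $\|\mathbf d\|_\infty\le1$ on $C$, together with

$$S_{\mathbf y}(\mathbf x)\ge0,\qquad S_{\mathbf y}(\mathbf x)\ge\lambda_j(\rho_j-|\mathbf d|^2)\quad(0\le j\le J)\tag5$$

for all $\mathbf x\in C$ and all past live queries. Below, $\rho_j$ denotes its value before the new query. We may thus lose $3\kappa$ when restoring (5).

*Answering a query.* If $\mu=0$, return a best existing point. For a live query $\mathbf y$, let $\hat S(\mathbf x)$ be $\langle\mathbf y,\mathbf d\rangle+a$ minus its minimum over $C$. Call level $j$ *violated* if some $\mathbf x\in C$ has $\hat S(\mathbf x)<\lambda_j(\rho_j-2\kappa-|\mathbf d|^2)$. Level 0 is never violated. If no level is, return a best existing point, and (5) continues to hold.

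Otherwise, let $l\ge1$ be the smallest violated level. Let $\mathbf x_0=(\mathbf d_0,a_0)$ minimize $\hat S(\mathbf x)+\lambda_l|\mathbf d|^2$ over $C$, and put $\omega=\lambda_l(\rho_l-\kappa-|\mathbf d_0|^2)$. Then

$$0\le\hat S(\mathbf x_0)<\omega-\lambda_l\kappa,\tag6$$

and in particular $|\mathbf d_0|^2\le J\xi\le1/16$. Since level $l-1$ is not violated,

$$\omega>\hat S(\mathbf x_0)\ge\lambda_{l-1}(\omega/\lambda_l-\xi-\kappa).$$

As $\kappa\le\xi/2$, this gives $\omega\le2\xi\lambda_l$.

Consider vectors $\mathbf e\in[-\frac12,\frac12]^N$ that are orthogonal to all query vectors so far, including $\mathbf y$, and to all existing vectors $\mathbf d$. Require also that $e_i=0$ wherever $|d_{0,i}|>1/2$. These are at most $2T+N/4\le N/2$ homogeneous equations. A vertex $\mathbf e$ of the resulting polytope has at least $N/2$ entries equal to $\pm\frac12$, so $|\mathbf e|^2\ge1/8$.

Add and return $\mathbf x^+=(\mathbf d_0+\mathbf e,\,a_0-\omega)$, which has $\|\mathbf d_0+\mathbf e\|_\infty\le1$. By orthogonality, past answers with $\mu=0$ remain valid. By (6), on the old hull $C$ we have

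$$S_{\mathbf y}=\hat S+\omega-\hat S(\mathbf x_0)\ge\hat S+\lambda_l\kappa.\tag7$$

*Restoring the invariant.* Write a point of the new hull as $\mathbf x'=(1-\nu)\mathbf x+\nu\mathbf x^+$ with $\mathbf x\in C$, and put $\bar{\mathbf x}=(1-\nu)\mathbf x+\nu\mathbf x_0\in C$. Let $S$ be the slack of any live query so far. By orthogonality,

$$S(\mathbf x')=S(\bar{\mathbf x})-\nu\omega,\qquad|\mathbf d'|^2\ge|\bar{\mathbf d}|^2+\nu^2/8.$$

For an old query, (5) gives $S(\mathbf x^+)\ge\lambda_l\kappa$. For the new query, $S(\mathbf x^+)=0$. With (7), this shows that all slacks remain nonnegative. There are three cases for the other inequalities.

1. *Levels $j\le l$.* We have $S(\bar{\mathbf x})\ge\lambda_j(\rho_j-2\kappa-|\bar{\mathbf d}|^2)$. For old queries this follows from (5). For the new query it follows from (7), using the minimality of $l$ when $j<l$ and the choice of $\mathbf x_0$ when $j=l$. Since $\omega\le2\xi\lambda_j$ and $\nu^2/8-2\xi\nu\ge-\kappa$, we obtain $S(\mathbf x')\ge\lambda_j(\rho_j-3\kappa-|\mathbf d'|^2)$.

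2. *Levels $j>l$, old queries.* Here $\lambda_l\kappa\ge8\lambda_j$. Any two vectors in $[-1,1]^N$ are within distance 2 in $|\cdot|$, so $|\mathbf d'|^2\ge(1-\nu)|\mathbf d|^2-4\nu$. Therefore
$$S(\mathbf x')\ge(1-\nu)\lambda_j(\rho_j-|\mathbf d|^2)+8\nu\lambda_j\ge\lambda_j(\rho_j-|\mathbf d'|^2).$$

3. *Levels $j>l$, the new query.* If $\nu\ge3/4$, then $|\mathbf d'|^2\ge9/128>\rho_j$, and nonnegativity suffices. Otherwise (7) gives $S(\mathbf x')\ge\lambda_l\kappa/4\ge2\lambda_j$, which also suffices.

*The output.* After $T$ queries, $\rho_J\ge J\xi/2$. If the output has $|\mathbf d|^2\le J\xi/4$, then by (5) its slack at every live query is at least $\xi^{2J+1}/4$. We can then add $(\mathbf d,a-\xi^{2J+1}/4)$ to $P$ without invalidating any answer. Each earlier addition lowers the smallest last coordinate by at most $2\xi^3$, and $2T\xi^3<1/2$. Hence $P\subset[-1,1]^{N+1}$. ∎

### A.2. Proof of Lemma 6

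Identify $(\mathbf x,a)$ with the affine function $\phi(\mathbf y)=-\langle\mathbf y,\mathbf x\rangle-a$. A live query then asks for a function of largest value at $\mathbf y$. Start with the functions $\pm y_j$. Their hull contains zero, and they answer all queries with $\mu=0$.

Pad the live queries to exactly $nJ$, and divide them into $J$ stages of $n$. Set $\kappa_l=1-l/(2J)$, $\delta_l=\delta(6J)^{1-l}$, $v_0=0$ and $\mathbf o^0=\mathbf 0$.

At the start of stage $l$, add the $2n$ functions $v_{l-1}+\delta_l\pm\kappa_l(y_j-o_j^{l-1})$. At each query of the stage, choose the coordinate $j$ that maximizes $|y_j-o_j^{l-1}|$ among those not yet used in the stage. Let $\zeta_j\in\{\pm1\}$ be the sign of this difference. Add the function

$$\mathbf y'\mapsto v_{l-1}+3\delta_l+\kappa_l\zeta_j(y'_j-o_j^{l-1}),$$

and return a best function so far. The maximum of all functions of stage $l$ is

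$$D_l(\mathbf y)=v_l+\kappa_l\|\mathbf y-\mathbf o^l\|_\infty,\qquad v_l=v_{l-1}+2\delta_l,\qquad\mathbf o^l=\mathbf o^{l-1}-\delta_l\boldsymbol\zeta/\kappa_l.$$

Note that $\|\mathbf o^l-\mathbf o^{l-1}\|_\infty\le2\delta_l$. Write $D_0(\mathbf y)=\|\mathbf y\|_\infty$.

Fix a query $\mathbf y$ of stage $l$. By the choice of $j$ and $\zeta_j$, its answer has value at least $D_l(\mathbf y)$, and $\|\mathbf y-\mathbf o^l\|_\infty\ge\delta_l$. Since $\delta_i-2\delta_{i+1}\ge\delta_{i+1}$, induction gives $\|\mathbf y-\mathbf o^i\|_\infty\ge\delta_i$ for all $i\ge l$. Hence, for $l\le i<J$,

$$D_{i+1}(\mathbf y)\le D_i(\mathbf y)+3\delta_{i+1}-\|\mathbf y-\mathbf o^i\|_\infty/(2J)\le D_i(\mathbf y).$$

So every answer remains valid and has value at least $D_J(\mathbf y)$.

For every $l\ge0$ we have $D_l(\mathbf o^J)\le v_l+\sum_{i>l}2\delta_i=v_J$. If the output $\phi$ has $\|\mathbf x\|_1\le1/4$, then at every live query

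$$\phi(\mathbf y)\le v_J+\tfrac14\|\mathbf y-\mathbf o^J\|_\infty\le D_J(\mathbf y)-\delta_J/4.$$

We may therefore add $\phi+\delta(6J)^{-J}$ without invalidating any answer. All earlier functions have absolute value at most $4\sum_i\delta_i\le5\delta$ at $\mathbf 0$, so all last coordinates lie in $[-6\delta,6\delta]$. ∎

### A.3. Proof of Theorem 4(c)

For a polytope $R\subseteq[0,1]^k$ and $\mathbf p\in[0,ce^c]^k$, let

$$G_R(\mathbf p)=\min_{\mathbf r\in R}\langle\mathbf p,\mathbf r\rangle+\min_{\mathbf u\in[0,1]^k}\big(\Phi(\mathbf u)-\langle\mathbf p,\mathbf u\rangle\big).$$

This function is concave and satisfies $|G_R|\le W:=2kce^c$. By the minimax theorem, $\max G_R=\min_R\Phi$. When $R$ is the set of all policy risks, one oracle call gives a value and a supergradient of $G_R$.

After $T$ such calls, the center of gravity method has queried a point whose value is within $2W(1-1/e)^{T/k}$ of the maximum (Bubeck, 2015, Theorem 2.1). This error is at most $e^{-c}$ for some $T=O(kc)$.

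Let $\hat R$ be the hull of the returned risk vectors. The same answers are valid for $G_{\hat R}$, so

$$\min_{\hat R}\Phi\le\max_tG_R(\mathbf p_t)+e^{-c}\le\min_R\Phi+e^{-c}.$$

By Lemma 2, a mixture minimizing $\Phi$ over $\hat R$ is $(\varepsilon,0)$-lex-min-max optimal. ∎

## Appendix B. Extensions

### B.1. Sampled Data

Suppose that the oracle minimizes weighted empirical risk, and let $\zeta=e^{-3c}/(2kc)$. By Hoeffding's inequality, a sample of size

$$\Big\lceil\frac{\log(2k|\mathcal H|/\delta)}{2\zeta^2}\Big\rceil=k^{O(1/\varepsilon)}\log(2|\mathcal H|/\delta)$$

from each group makes all empirical risks $\zeta$-accurate with probability at least $1-\delta$.

On $[-1,2]^k$, the function $\Phi$ is $kce^{2c}$-Lipschitz in $\|\cdot\|_\infty$. The outer inequalities in (1) and (3) therefore hold for the true risks with error at most $3e^{-c}\le ke^{-c}$, which is all that Section 4.1 uses. So Theorem 2 holds for the population risks with the same number of calls.

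### B.2. Infinite Hypothesis Classes

Let the risks be continuous convex functions from a compact convex parameter set to $[0,1]$. Define $\mathcal V$ with parameters in place of policies; it is again compact and convex. If Step 6 averages parameters, Jensen's inequality keeps the risk vector below $\mathbf v$. The proofs of Theorem 1 and Lemma 1 are unchanged, so Theorem 2 holds with a single parameter vector as output.
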